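# Reactive Streamlines Stay Short at Low Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

Du et al. (2026) introduced a family of sampling dynamics, indexed by a noise level $\kappa$, that share the density and current of the transition path ensemble. We ask whether any member of this family avoids the exponential slowdown caused by metastable intermediates. Measured in time, none does. Measured in steps of a fixed size, the cost is proportional to $\kappa$, up to a term governed by the mean arc length $\ell$ of the streamlines of the reactive current. For overdamped Langevin dynamics in any real-analytic or Morse–Bott potential, we prove that $\ell$ is bounded uniformly in the inverse temperature $\beta$ and in the reactant and product sets. Lowering $\kappa$ therefore reduces an exponential number of steps to $O(\beta)$. For $C^k$ potentials in dimension $d$, the worst case of $\ell$ is $\beta^{(d-1)/k}$ up to logarithms, and without reversibility it can be exponential. The uniform bound also yields a proof that the streamlines concentrate on minimum energy paths, with no nondegeneracy assumption. The proofs combine an isoperimetric inequality for product measures with resolution of singularities.

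## 1 Introduction

A transition between two metastable states may pass through intermediate wells and stay in them for an exponentially long time. Conditioning the dynamics to react removes the wait in the reactant state, but not these pauses. Reactive trajectories can thus be expensive to simulate even when the committor is known exactly.

**Setup and dynamics.** We work on the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with $d\ge2$. For $U\in C^2(\mathbb T^d)$ and $\beta\ge2$, consider
$$dX_t=-\nabla U(X_t)\,dt+\sqrt{2/\beta}\,dW_t,\qquad \rho=e^{-\beta U}.$$
The reactant $A$ and the product $B$ are disjoint, and each is the closure of a nonempty open set with smooth boundary. Put $\Omega=\mathbb T^d\setminus(A\cup B)$. The committor $q$ solves $\nabla\cdot(\rho\nabla q)=0$ in $\Omega$, with $q=0$ on $A$ and $q=1$ on $B$.

**The $\kappa$-family.** Du et al. (2026) propose to accelerate exploration with the dynamics
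$$dX_t=b_\kappa(X_t)\,dt+\sqrt{2\kappa/\beta}\,dW_t,\qquad b_\kappa=-\kappa\nabla U+\frac{1+\kappa}{\beta}\nabla\log q-\frac{1-\kappa}{\beta}\nabla\log(1-q).\tag{1}$$
At $\kappa=1$ its paths are the reactive trajectories. At $\kappa=0$ they are the streamlines of the reactive current. Our question is how much the choice of $\kappa$ can save at low temperature.

**Challenges and prior work.** The answer depends on the length of the streamlines. These curves are standard in transition path theory (E and Vanden-Eijnden, 2006; Lu and Nolen, 2015), but we know of no earlier bound on their length as $\beta\to\infty$. Energy estimates give only an exponential bound, because an eddy inside a deep well dissipates almost no energy. The length bounds for gradient lines of analytic functions (Kurdyka, 1998) give no uniformity, because the function in question is $q$, which changes with $\beta$. Appendix B has a fuller comparison.

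**Our approach.** We use one property of the committor: all its level sets carry the same flux. We show that this bounds the length in any region where $\rho\,dx$ is a Lipschitz image of a suitable product measure. We then cover the state space by such regions.

**Contributions.**

- *Cost of the $\kappa$-family:* two-sided bounds on the number of steps per path (Proposition 2).
- *Uniform length bound:* for analytic potentials, the mean streamline length is bounded independently of $\beta$, $A$ and $B$ (Theorem 3).
- *Role of smoothness:* the sharp growth exponent for $C^k$ potentials, and a $C^\infty$ potential with unbounded length (Theorem 4).
- *Zero-temperature limit:* concentration of the streamlines on minimum energy paths (Theorem 5).

**Outline.** Section 2 collects background, Section 3 states the results, and Section 4 presents the main tool. The proofs are in Appendix A.

## 2 The reactive current and its streamlines

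### 2.1 Duration and length

We normalize all quantities per transition:
$$\mathcal E=\int\rho|\nabla q|^2,\qquad h=\frac q{\mathcal E},\qquad j=\rho\nabla h,\qquad n_{\rm R}=\frac{\beta\rho\,q(1-q)}{\mathcal E}.$$
By Schauder theory, $q$ is Lipschitz on $\mathbb T^d$ and $j\in C^1(\overline\Omega)$. Let $\eta_A$ and $\eta_B$ be the measures $|j|\,dS$ on $\partial A$ and $\partial B$.

**Duration.** For $\kappa>0$, a *$\kappa$-path* is a solution of (1) on $[0,\tau]$, running from $\partial A$ to $\partial B$, such that
$$\mathbb E\int_0^\tau f(X_t)\,dt=\int f\,n_{\rm R}\qquad\text{for all }f\ge0.\tag{2}$$
The family is constructed to have this property (Du et al., 2026, Appendix B.3; for $\kappa=1$, Lu and Nolen, 2015). We take it as part of the definition, and among our proofs only that of Proposition 2 uses it. The mean duration $\mathsf T=\int n_{\rm R}$ is thus independent of $\kappa$.

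**Length.** The *random streamline* $\gamma$ is the integral curve of $j$ started from $\eta_A$ and stopped at $B$.

**Lemma 1.** *The measures $\eta_A$ and $\eta_B$ have mass one, and $\gamma$ reaches $B$ almost surely. Moreover,*
$$\int j\cdot\nabla f=\int f\,d\eta_B-\int f\,d\eta_A\qquad\text{for Lipschitz }f,\tag{3}$$
$$\int_{\{h\in I\}}\rho|\nabla h|^2\le|I|\qquad\text{for every interval }I,\tag{4}$$
$$\mathbb E\int_\gamma f\,ds=\int f\,|j|\qquad\text{for }f\ge0.\tag{5}$$

In particular, the mean streamline length is
$$\ell=\int|j|=\frac{\int\rho|\nabla q|}{\int\rho|\nabla q|^2}.$$

### 2.2 Examples

**An intermediate well.** On $\mathbb T^2$, take $U=-\cos(8\pi x_1)$, $A=\{|x_1|\le0.01\}$ and $B=\{|x_1-\frac12|\le0.01\}$. Then $|\partial_1q|\propto e^{\beta U}$ on $\Omega$, so $\mathcal E=e^{-\beta+o(\beta)}$ and $q\to\frac12$ in the wells at $x_1=\pm\frac14$. Hence $\mathsf T=e^{2\beta+o(\beta)}$, although the streamlines are straight segments.

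**A non-reversible perturbation.** Add the constant drift $e_2$ to this example. The stationary density and the forward and backward committors are unchanged, and the normalized reactive current becomes $j+n_{\rm R}e_2$. The mean streamline length is now at least $\mathsf T$. The bounds below therefore fail without reversibility, even for analytic coefficients.

## 3 The cost of the $\kappa$-family at low temperature

### 3.1 Counting steps

Elapsed time overstates the cost of a slowly moving path, so we count displacements. Lift the path to $\mathbb R^d$ and set $\tau_0=0$. Let $\tau_{i+1}$ be the first time after $\tau_i$ at which $|X_t-X_{\tau_i}|=\delta$, capped at $\tau$. The number of steps is $N_\delta=\#\{i:\tau_i<\tau\}$.

**Proposition 2 (Step count).** *If $\kappa\ge0$ and $\delta\beta\|\nabla U\|_\infty\le1$, then*
$$\frac{d\kappa\mathsf T}{\beta\delta^2}-\frac{2(1+\kappa)\ell}{\delta}\ \le\ \mathbb EN_\delta\ \le\ \frac{3d\kappa\mathsf T}{\beta\delta^2}+\frac{2(1+\kappa)\ell}{\delta}+1 .$$

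Lowering $\kappa$ removes the term containing $\mathsf T$. It remains to bound $\ell$.

### 3.2 The length of the streamlines

Call $U$ *tame* if, near each point, it becomes real-analytic after a $C^1$ change of coordinates. Analytic potentials are tame. So are smooth Morse and Morse–Bott potentials, by the Morse–Bott lemma.

**Theorem 3 (Uniform length bound).** *If $U$ is tame, there is a constant $C(U)$ such that $\ell\le C(U)$ for all $\beta$, $A$ and $B$.*

For tame $U$, $\kappa\le1$ and $\delta$ a small fixed multiple of $1/\beta$, we obtain
$$c\beta\kappa\mathsf T-C\beta\ \le\ \mathbb EN_\delta\ \le\ C\beta(\kappa\mathsf T+1).$$
When $\mathsf T$ is exponentially large, a reactive trajectory takes of order $\beta\mathsf T$ steps, and a fixed $\kappa>0$ changes this only by a constant factor. Every $\kappa\le1/\mathsf T$ takes $O(\beta)$ steps.

Smoothness alone does not give a uniform bound.

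**Theorem 4 (Finite smoothness).** *Let $k\ge2$ be an integer. There are constants $c,C>0$, depending only on $d$ and $k$, such that:*

1. *If $\|U\|_{C^k}\le1$, then $\ell\le C\beta^{(d-1)/k}(1+\log\beta)^C$ for all $\beta$, $A$ and $B$.*
2. *For every $\beta\ge C$ there are $U,A,B$ with $\|U\|_{C^k}\le1$ and $\ell\ge c\,(\beta/\log\beta)^{(d-1)/k}$.*

*Moreover, $\ell\le\beta^{o(1)}$ for each $U\in C^\infty$, and there are fixed $U\in C^\infty$, $A$ and $B$ for which $\ell\to\infty$ as $\beta\to\infty$.*

### 3.3 The zero-temperature limit

Let $U^*$ be the infimum, over paths from $A$ to $B$, of the maximum of $U$ along the path. Parametrize the streamlines at constant speed on $[0,1]$.

**Theorem 5 (Concentration on minimum energy paths).** *Fix $U\in C^2$, $A$ and $B$. Let $\beta\to\infty$ along a sequence on which $\ell$ is bounded; for tame $U$, any sequence will do. Then the laws of the streamlines are tight in $C([0,1];\mathbb T^d)$. Under every limit law, $\gamma$ is almost surely a Lipschitz path from $A$ to $B$ such that*

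1. *$\max_sU(\gamma(s))=U^*$;*
2. *$\gamma'(s)\wedge\nabla U(\gamma(s))=0$ for almost every $s$ with $\gamma(s)\in\Omega$.*

The second condition is the equation of a minimum energy path, which the string method solves (E, Ren and Vanden-Eijnden, 2002).

## 4 Bounding the length via product charts

Call a weight $w$ on an interval *simple* if it is positive and $C^2$, and neither $(\log w)'$ nor $(\log w)''$ changes sign.

**Theorem 6 (Product inequality).** *Let $\mu=\prod_iw_i(x_i)\,dx$ on an open box in $\mathbb R^d$ with sides at most one, where each $w_i$ is simple. Let $h$ be locally Lipschitz and $g\ge|\nabla h|$. If $\int_{\{h\in I\}}g^2\,d\mu\le|I|$ for every interval $I$, then $\int g\,d\mu\le C_d$.*

The constant does not depend on the weights, however steep they are. The proof shows that a superlevel set whose mass is large relative to its perimeter must have its log-mass in a small set of values.

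**Definition 7.** A *$K$-chart* for a weight $\rho$ is an injective $C^1$ map $\psi$, defined on an open box with sides at most $K$, such that $\|D\psi\|\le K$ and
$$K^{-1}\prod_iw_i(t_i)\le\rho(\psi(t))\,|\det D\psi(t)|\le K\prod_iw_i(t_i).$$
Here each $w_i$ is positive and piecewise simple, with at most $K$ pieces.

**Corollary 8.** *If (4) holds, the integral of $\rho|\nabla h|$ over the image of a $K$-chart is at most $C(d,K)$.*

*Proof.* Cut the box into boundedly many boxes with sides at most one and simple weights. On each, apply Theorem 6 to $K^{-3}h\circ\psi$ with $g=K^{-2}|\nabla h|\circ\psi$. ∎

Upper bounds on $\ell$ are thus reduced to counting charts. For analytic $U$, resolution of singularities makes $U$ a monomial, and we cover a monomial model by a number of charts independent of $\beta$. For $C^k$ potentials, we replace $\beta U$ by its Taylor polynomial on cubes of side $\beta^{-1/k}$ and use semialgebraic geometry.

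## 5 Conclusion

The $\kappa$-family cannot shorten the mean duration of a transition. For reversible dynamics in a tame potential, however, lowering $\kappa$ removes the whole exponential cost of intermediate wells from the number of steps.

These results concern the exact committor and exact paths. They do not control discretization error or the effect of a learned committor, and the constants depend on the dimension. We also leave open whether the logarithms in Theorem 4 can be removed.

## Appendix A. Proofs

### A.1 Preliminaries

**Proof of Lemma 1.** The field $j$ is divergence-free in $\Omega$ and normal to $\partial\Omega$. By the maximum principle it points out of $A$ and into $B$. This gives (3). The choices $f=1$ and $f=q$ show that both measures have mass one. Taking for $f$ the function $h$ clipped to $I$ gives (4).

Let $\gamma_y(t)$ be the flow of $j$ from a point $y\in\partial A$ with $j(y)\ne0$, up to its exit from $\Omega$. The map $(y,t)\mapsto\gamma_y(t)$ is injective, and by Liouville's theorem its Jacobian is $|j(y)|$. If $\mathcal R$ is its image, then
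$$\mathbb E\int f(\gamma(t))\,dt=\int_{\mathcal R}f .$$
Taking $f=1$ shows that the exit time is almost surely finite. The exit is through $B$, because $q$ increases along the flow. Taking $f=j\cdot\nabla q$ gives $\int_{\mathcal R}j\cdot\nabla q=1=\int j\cdot\nabla q$, so $j=0$ almost everywhere outside $\mathcal R$. Replacing $f$ by $f|j|$ gives (5). ∎

**Lemma 9 (Little current at high energy).** *Let $\Gamma$ be a polygonal path of length $L$ joining the centers of two balls of radius $s<\frac12$, one in $A$ and one in $B$. If $U\le H$ within distance $s$ of $\Gamma$, then for $a>0$,*
$$\int_{\{U\ge H+a\}}|j|\le C_dLs^{-d}e^{-\beta a/2}.$$

*Proof.* We have $\int_{\Gamma+y}|\nabla q|\ge1$ for almost every $|y|<s$. Integrating in $y$ gives
$$c_ds^d\le L\int_{\{U\le H\}}|\nabla q|\le L(e^{\beta H}\mathcal E)^{1/2}.$$
By Cauchy–Schwarz, the integral in the statement is at most $(e^{-\beta(H+a)}/\mathcal E)^{1/2}$. ∎

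### A.2 Proof of Proposition 2

For $\kappa=0$, $N_\delta$ is at most $1+\operatorname{length}(\gamma)/\delta$. For $\kappa>0$, a direct computation gives
$$n_{\rm R}b_\kappa=-\kappa n_{\rm R}\nabla U+(1+\kappa(1-2q))\,j.$$
By (2), $\mathbb E\int_0^\tau|b_\kappa|\,dt\le\kappa\|\nabla U\|_\infty\mathsf T+(1+\kappa)\ell$.

Let $S=\sum_i|X_{\tau_{i+1}}-X_{\tau_i}|^2$, so that $\delta^2(N_\delta-1)\le S\le\delta^2N_\delta$. Apply Itô's formula to $|X_t-X_{\tau_i}|^2$ on each step. The stochastic integrals have mean zero, since their integrands are bounded and $\mathbb E\tau<\infty$. Summing over steps,
$$\Big|\mathbb ES-\frac{2d\kappa\mathsf T}\beta\Big|\le2\delta\,\mathbb E\int_0^\tau|b_\kappa|\,dt\le\frac{2\kappa\mathsf T}\beta+2\delta(1+\kappa)\ell .$$
The claim follows because $d\ge2$. ∎

### A.3 Proof of Theorem 6

By exhaustion we may assume that the box is closed, the weights are positive and $C^2$ on it, and $h$ is Lipschitz. After reflections and translations, each $w_i$ is nondecreasing on $[0,L_i]$, with $L_i\le1$. Replacing $(\mu,h,g)$ by $(c\mu,h/c,g/c)$, we may assume that each $w_i$ has integral one.

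Define the mass and perimeter of the superlevel sets by
$$M(t)=\mu(h>t),\qquad P(t)=\sum_i\int\Big(\sum_{x_i:\,h(x)=t}w_i(x_i)\Big)\prod_{k\ne i}w_k(x_k)\,dx_k .$$
The one-dimensional area formula gives
$$\int_IP(t)\,dt=\int_{\{h\in I\}}\sum_i|\partial_ih|\,d\mu\le\sqrt d\int_{\{h\in I\}}g\,d\mu.\tag{6}$$
In Steps 1–3 we fix $t$ with $P=P(t)<\infty$, and write $E=\{h>t\}$ and $M=M(t)$. Almost every coordinate line then meets $\{h=t\}$ in a finite set.

**Step 1: A Cheeger inequality on sub-boxes.** Let $Q$ be an open sub-box with sides at most $\delta$, and let $P_Q$ be the part of $P$ coming from points of $Q$. We claim that
$$\mu(E\cap Q)\le\tfrac12\mu(Q)\quad\Longrightarrow\quad\mu(E\cap Q)\le2\delta P_Q.\tag{7}$$

Consider a segment of $Q$ in direction $i$ on which both $E$ and its complement have positive mass. Let $p$ be its last point with $h=t$. One of the two sets lies to the left of $p$, and so has mass at most $\delta w_i(p)$. Subadditivity of the variance under product measures now gives
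$$\frac{\mu(E\cap Q)\,\mu(Q\setminus E)}{\mu(Q)}\le\delta P_Q,$$
which proves (7). Applied to the whole box, (7) gives $M\le2P$ whenever $M\le\frac12$.

**Step 2: Locating the mass of $E$.** Put $F_i(x)=\int_0^xw_i$ and $R_i=F_i/w_i$. Then $R_i'(0)=1$ and
$$(w_iR_i')'=-(\log w_i)''F_i.$$
So $w_iR_i'$ is monotone and initially positive, and $R_i$ is unimodal. For $\delta>0$, the set
$$W_i(\delta)=\{\log F_i(x):R_i(x)\ge\delta\}$$
is therefore a compact interval, possibly empty. By Fubini's theorem,
$$\int_0^\infty|W_i(\delta)|\,d\delta=\int_0^{L_i}R_i\,\frac{w_i}{F_i}\,dx\le1.\tag{8}$$
Set $\eta=1/(4d)$ and
$$S_i=(W_i(\delta)\cup\{0\})+[\log\eta,0],\qquad G_i=\{x:\log F_i(x)\in S_i\},\qquad G=\prod_iG_i.$$

On a line in direction $i$, consider a component of $E$ with endpoints $a<b$. There are two cases.

- If $b<L_i$ and $R_i(b)<\delta$, then $h=t$ at $b$, and the component has mass at most $F_i(b)\le\delta w_i(b)$.
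- Otherwise $\log F_i(b)\in W_i(\delta)\cup\{0\}$. The part of the component outside $G_i$ then has mass at most $(\eta F_i(b)-F_i(a))_+\le\eta\,(F_i(b)-F_i(a))$.

Summing over components, lines and directions,
$$\mu(E\setminus G)\le\delta P+M/4.\tag{9}$$

**Step 3: Few masses are compatible with a small perimeter.** Suppose that $0<M\le\frac12$, $\delta\le\frac18$ and $M\ge16\delta P$. Divide each side of the box into $N=\lceil1/\delta\rceil$ equal intervals. Call a cell $Q$ of this grid *dense* if $\mu(E\cap Q)>\frac12\mu(Q)$.

By (7), the cells that are not dense contain mass at most $M/8$ of $E$. By (9), mass at most $5M/16$ of $E$ lies outside $G$. Hence some dense cell $Q=\prod_iQ_i$ satisfies $\mu(Q\cap G)\ge M/(2N^d)$.

Let $x_i=\max(\overline Q_i\cap G_i)$. Since $w_i$ is nondecreasing, $F_i(x_i)\le N\int_{Q_i}w_i$. Thus
$$\frac M{2N^d}\le\mu(Q\cap G)\le\prod_iF_i(x_i)\le N^d\mu(Q)\le2N^dM .$$
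It follows that $\log M$ belongs to
$$\Sigma(\delta)=S_1+\dots+S_d+[-\log(2N^d),\log(2N^d)].$$
This set does not depend on $t$. It is a union of at most $2^d$ intervals, each of length at most $\sum_i|W_i(\delta)|+C_d\log(1/\delta)$. By (8),
$$\int_0^{1/8}|\Sigma(\delta)|\,d\delta\le C_d.\tag{10}$$

**Step 4: Integrating over levels.** By hypothesis, the image of $g^2\mu$ under $h$ is absolutely continuous. Hence so is the image of $g\mu$; call its density $\lambda$. Cauchy–Schwarz on short intervals gives $\lambda^2\le-M'$, and (6) gives $P\le\sqrt d\,\lambda$, both almost everywhere.

Let $t_0$ be a median of $h$. For almost every $t>t_0$ with $\lambda(t)>0$, we have $0<M\le2P$ by Step 1. Step 3 then gives
$$\lambda\le\sqrt d\,\frac{-M'}M\cdot\frac MP\le16\sqrt d\,\frac{-M'}M\int_0^{1/8}\mathbf 1\{\log M\in\Sigma(\delta)\}\,d\delta .$$
Since $\log M$ is monotone, integration in $t$ and (10) give $\int_{t_0}^\infty\lambda\le C_d$. The same argument for $-h$ treats $t<t_0$. ∎

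### A.4 Proof of Theorem 3

**Lemma 10 (Monomial weights).** *Let $\alpha\ne0$ and $\omega$ be multi-indices, and let $\epsilon=\pm1$. There is $K=K(\alpha,\omega)$ with the following property. For every $\beta>0$, the cube $(0,1)^d$ is covered, up to a null set, by the images of at most $K$ maps into $(0,5)^d$ that are $K$-charts for $x^\omega e^{-\epsilon\beta x^\alpha}$.*

*Proof.* Any weight $t^pe^{ct^a}$ on $(0,\infty)$ is piecewise simple with at most three pieces. Variables with $\alpha_i=0$ split off as product factors, so we may assume that all $\alpha_i\ge1$, allowing $d=1$. For bounded $\beta$ the identity is a chart, so let $\beta$ be large. Put
$$m=\sum_i\alpha_i,\qquad\theta=\beta^{-1/(2m^2)}.$$
After relabeling, it suffices to cover the points whose smallest coordinate is $x_1$.

**Case 1: $x_1<1/\beta$.** Here $\beta x^\alpha\le1$, so the identity on $(0,1/\beta)\times(0,1)^{d-1}$ is a chart.

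**Case 2: $1/\beta<x_1<\theta^m$.** Up to a null set, each $x_k$ with $k\ge2$ lies in $(c_k\theta,c_k)$ for some $c_k\in\{1,\theta,\dots,\theta^{2m^2-1}\}$. For each of these boundedly many choices, define on $(0,1)\times(\theta,1)^{d-1}$
$$x_1=\theta\,t_1\prod_{k\ge2}(\theta/t_k)^{\alpha_k/\alpha_1},\qquad x_k=c_kt_k\quad(k\ge2).$$
This map is injective, and its derivative is bounded because $x_1\le\theta\le t_k$ for $k\ge2$. It reaches every $x_1<\theta^m$. The monomial $x^\alpha$ is a constant times $t_1^{\alpha_1}$, while $x^\omega$ and the Jacobian are constants times products of real powers of the $t_i$. So the map is a chart.

**Case 3: $x_1>\theta^m$.** Here we absorb the Jacobian into the exponent. Write $x=(u,u+y_2,\dots,u+y_d)$ with $u>0$ and $y\in(0,1)^{d-1}$, and consider the region
$$\theta^m/3\le(x^\alpha)^{1/m}\le3.$$
On it, $u\le3$, all $x_k\le4$, and both $x^\alpha$ and $u$ are at least $c\beta^{-1/2}$. Define $s>0$ by
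$$s^m=x^\alpha-\epsilon\beta^{-1}\log(u\,x^\omega),\qquad\text{so that}\qquad x^\omega e^{-\epsilon\beta x^\alpha}=u^{-1}e^{-\epsilon\beta s^m}.$$

We have $x^\alpha/u\le\partial_ux^\alpha\le mx^\alpha/u$ and $|\partial_{y_k}x^\alpha|\le mx^\alpha/u$. The correction term has size $O(\beta^{-1}\log\beta)=o(x^\alpha)$ and gradient $O(1/(\beta u))=o(x^\alpha/u)$. Hence, uniformly on the region,
$$s=(1+o(1))(x^\alpha)^{1/m},\qquad\partial_us\asymp s/u\ge\tfrac12,\qquad|\nabla_ys|\le C\,\partial_us .$$

The inverse map $(s,y)\mapsto x$ is therefore defined and injective on $(\theta^m/2,2)\times(0,1)^{d-1}$, and it has bounded derivative. It covers the required points. Its Jacobian is comparable to $u/s$, so the pulled-back weight is comparable to $s^{-1}e^{-\epsilon\beta s^m}$. It is thus a chart. ∎

We use Hironaka's theorem in the following form (Atiyah, 1970; Watanabe, 2009, Theorem 2.3).

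> Let $f$ be real-analytic and nonconstant near $x_0\in\mathbb R^d$, with $f(x_0)=0$. There are a neighborhood $V$ of $x_0$, a $d$-dimensional analytic manifold $\mathcal M$, and a proper analytic map $\pi:\mathcal M\to V$ that is an isomorphism over $\{f\ne0\}$. Each point of $\pi^{-1}\{f=0\}$ is the origin of local coordinates in which $f\circ\pi=\pm x^\alpha$ and $\det D\pi$ is a nonvanishing function times $x^\omega$.

**Proof of Theorem 3.** By compactness, it suffices to bound $\int|j|$ on a neighborhood of each point $x_0$. Composition with a fixed $C^1$ diffeomorphism changes only the constant of a chart, so we may assume that $U$ is analytic near $x_0$. If $U$ is constant there, the identity is a chart. Otherwise, apply the theorem to $f=U-U(x_0)$.

Rescale each coordinate system so that it is valid on $[-5,5]^d$. Finitely many of the corresponding cubes $(-1,1)^d$ cover $\pi^{-1}(x_0)$. By properness, they cover the preimage of a neighborhood of $x_0$.

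On each open orthant of $(-5,5)^d$, the map $\pi$ is injective with bounded derivative. After reflections,
$$(\rho\circ\pi)\,|\det D\pi|\asymp e^{-\beta U(x_0)}\,x^\omega e^{\mp c\beta x^\alpha},$$
with constants independent of $\beta$. Composing $\pi$ with the charts of Lemma 10 covers a neighborhood of $x_0$, up to a null set, by at most $K$ images of $K$-charts for $\rho$. Here $K$ depends only on $U$ and $x_0$. Corollary 8 concludes the proof. ∎

### A.5 Proof of Theorem 4

A semialgebraic set or map has *bounded complexity* if it is defined by boundedly many polynomials of bounded degree. No bound on the coefficients is required. We use cylindrical cell decomposition and the Yomdin–Gromov lemma, the latter in the following cellular form (Binyamini and Novikov, 2021).

> A semialgebraic set $X\subset(0,1)^n$ of bounded complexity is a union of boundedly many images of maps $\varphi:I_1\times\dots\times I_n\to X$, where each $I_i$ is $(0,1)$ or a point. Each $\varphi$ is semialgebraic of bounded complexity and is $C^1$ with bounded derivative. Its component $\varphi_i$ depends only on $t_1,\dots,t_i$ and is strictly monotone in $t_i$.

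Fix $\delta<\frac13$. Below, *few* means at most $C\log^C(1/\delta)$, and a *small* set has volume at most $C\delta\log^C(1/\delta)$. The constants depend only on the dimension and the complexity.

**Step 1: Maps with nearly constant Jacobian.** Call a map $\psi$ on $(0,1)^n$ *flat* if:

- it is injective, semialgebraic of bounded complexity, and $C^1$ with bounded derivative;
- $\psi_i$ depends only on $t_1,\dots,t_i$;
- $0<\sup|\det D\psi|\le C\inf|\det D\psi|$.

We claim that every $X\subset(0,1)^n$ of bounded complexity is, up to a small set, a union of few images of flat maps. For $n=1$, affine maps suffice.

For $n>1$, cell decomposition reduces the claim to
$$X=\{(x',x_n):x'\in X',\ a(x')<x_n<b(x')\}.$$
Discard the part where $b-a<\delta$, and split $X'$ into few pieces according to the dyadic size of $b-a$. Apply the Yomdin–Gromov lemma to the graph of $(a,b)$ over each piece, with the values rescaled into $(0,1)$. This covers the piece, up to a null set, by triangular maps $\varphi$ on $(0,1)^{n-1}$ for which $\varphi$, $a\circ\varphi$ and $b\circ\varphi$ have bounded derivatives.

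Discard $\{|\det D\varphi|<\delta\}$, whose image is small. Split the rest according to the dyadic size of $|\det D\varphi|$, and apply the induction hypothesis to each part. If $\chi$ is the composition of $\varphi$ with one of the resulting flat maps, then
$$\psi(t',t_n)=\big(\chi(t'),\ a(\chi(t'))+t_n\,(b-a)(\chi(t'))\big)$$
is flat. These maps cover $X$ up to a small set.

**Step 2: Charts for polynomial potentials.** Let $p$ be a polynomial of degree less than $k$. We claim that $(0,1)^d$ is covered, up to a small set, by few images of $C$-charts for $e^{-p}$.

We may assume that $p$ is nonconstant. Let $\tilde p$ be an affine rescaling of $p$ with values in $(0,1)$. Apply the Yomdin–Gromov lemma to the graph $\{(\tilde p(x),x)\}$, with the value placed first.

A piece projects to a null set in $x$ unless it has exactly $d$ interval factors, one of which is the first factor. Each remaining piece gives an injective map $x=\varphi(t)$ on $(0,1)^d$ with bounded derivative, such that $p\circ\varphi$ depends only on $t_1$.

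As before, discard $\{|\det D\varphi|<\delta\}$, split the rest dyadically, and apply Step 1. Each composition $\varphi\circ\psi$ has Jacobian constant up to a bounded factor. Also $p\circ\varphi\circ\psi=v(t_1)$, where $v$ is semialgebraic of bounded complexity. So $e^{-v}$ is piecewise simple with boundedly many pieces, and $\varphi\circ\psi$ is a chart.

**Step 3: Small sets carry little length.** On a cube of side $r$, the rescaled function $\tilde h(y)=r^{d-2}h(x_0+ry)$ again satisfies (4), with weight $\tilde\rho(y)=\rho(x_0+ry)$. On corresponding sets,
$$\int\rho|\nabla h|\,dx=r\int\tilde\rho|\nabla\tilde h|\,dy.\tag{11}$$
We claim that if $\|U\|_{C^1}\le1$, then for every measurable set $Z$,
$$\int_Z|j|\le C\beta^d|Z|^{1/(4d)}.\tag{12}$$

On a cube of side $1/\lceil\beta\rceil$, the weight $\rho$ is constant up to a bounded factor. After rescaling and normalizing, we may therefore suppose that $\tilde h$ satisfies (4) on the unit cube with weight one, and has median zero.

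Apply the Sobolev–Poincaré inequality with exponent $2d/(d-1)$ to $\tilde h$ clipped to $[-t,t]$. It gives $|\{|\tilde h|\ge t\}|\le Ct^{-d/(d-1)}$. For $s\ge1$ and $t=s^{1-1/(2d)}$, it follows that
$$|\{|\nabla\tilde h|>s\}|\le2ts^{-2}+Ct^{-d/(d-1)}\le Cs^{-1-1/(2d)}.$$
Thus $\int_{\tilde Z}|\nabla\tilde h|\le s|\tilde Z|+Cs^{-1/(2d)}$ for any subset $\tilde Z$ of the unit cube. The choice $s=|\tilde Z|^{-1/2}$ bounds this by $C|\tilde Z|^{1/(4d)}$. Using (11) and summing over the cubes proves (12).

**Step 4: The upper bound.** Divide the torus into cubes of side $r=1/\lceil\beta^{1/k}\rceil$. On each, $\beta U$ differs by at most $C$ from a polynomial of degree less than $k$. Apply Step 2 to each rescaled cube, with $\delta=\beta^{-5d^2}$.

By Corollary 8 and (11), the charts contribute at most $r^{-d}\cdot Cr(1+\log\beta)^C$ to $\ell$. The uncovered set is small, so it contributes at most $C$ by (12). This proves part 1.

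For $U\in C^\infty$, rescale $U$ and $\beta$ while keeping $\beta U$ fixed, and apply part 1 for each $k$. This gives $\ell\le\beta^{o(1)}$.

**Step 5: The lower bound.** Let $r=1/(8N)$. Let $\Gamma$ be a nearest-neighbor path that visits each point of the grid $4r\{1,\dots,N\}^d$ once. Its length is $L\asymp r^{1-d}$, and its nonconsecutive edges are at distance at least $4r$. Let $A$ and $B$ be the balls of radius $r/4$ at its endpoints.

With a mollifier $\zeta$ at scale $r/4$, set
$$U=c\,r^k\,\zeta*\mathbf 1\{\operatorname{dist}(\cdot,\Gamma)>3r/4\}.$$
For small $c$ we have $\|U\|_{C^k}\le1$. Moreover, $U=0$ within distance $r/2$ of $\Gamma$, and $U=cr^k$ at distance at least $r$.

Let $f_0(x)$ be the arc-length parameter of a measurably chosen nearest point of $\Gamma$, and put $f=\zeta*f_0$. Then $|\nabla f|\le CL/r$ everywhere. If $\operatorname{dist}(x,\Gamma)\le r$, the nearest points that enter $f(x)$ are within $3r$ of one another. Any two of them lie on equal or consecutive edges, so $|\nabla f(x)|\le C$. Likewise $f\le Cr$ on $A$ and $f\ge L-Cr$ on $B$.

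By (3) and Lemma 9,
$$L-Cr\le\int j\cdot\nabla f\le C\ell+CLr^{-2d}e^{-c\beta r^k/2}.$$
Choose the largest $N$ with $r^k\ge C'\beta^{-1}\log\beta$, where $C'$ is a large constant. The last term is then $o(L)$, which proves part 2.

**Step 6: A smooth potential with unbounded length.** Let $\Gamma$ be a von Koch arc. Since it is closed, it is the zero set of some smooth $U\ge0$. Let $A$ and $B$ be small balls at its endpoints, so that $U^*=0$.

Suppose that $\ell$ were bounded along a sequence $\beta\to\infty$. Theorem 5, proved independently below, would give a nonconstant Lipschitz path inside $\Gamma$. This is impossible, because every subarc of $\Gamma$ has infinite length. ∎

### A.6 Proof of Theorem 5

Constants here may depend on $U$ and on the bound for $\ell$, but not on $\beta$. Steps 1 and 2 show that every $x_0\in\Omega$ with $\nabla U(x_0)\ne0$ has a neighborhood $V$ such that
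$$\int_V|j\wedge\nabla U|\le C\sqrt{\beta^{-1}\log\beta}.\tag{13}$$

**Step 1: An $L^1$ bound.** Near $x_0$, choose $C^1$ coordinates $(s,y)\in[0,2a]\times Y$, with $Y$ a cube, in which $U=s+\text{const}$ and $x_0$ is an interior point with $s>a$. The constant cancels in $\rho h$, so we take it to be zero.

For large $\beta$, let $\bar h(y)=\beta\int_0^{1/\beta}h(s,y)\,ds$. Fubini's theorem gives
$$\int_0^{2a}e^{-\beta s}|h-\bar h|\,ds\le\frac C\beta\int_0^{2a}e^{-\beta s}|\partial_sh|\,ds .$$
The Poincaré inequality gives a constant $c_\beta$ with $\int_Y|\bar h-c_\beta|\le C\int_Y|\nabla\bar h|\le C\beta\ell$. Together,
$$\int_{\{s>a\}}\rho|h-c_\beta|\le C\ell\,(\beta^{-1}+e^{-\beta a}).$$

Put $u=\beta\rho(h-c_\beta)$, so that
$$j=\beta^{-1}\nabla u+u\nabla U.\tag{14}$$
On a fixed ball $D$ around $x_0$, we have $\|u\|_1\le C$, and hence $\|\nabla u\|_1\le C\beta$. The Sobolev inequality gives $\|u\|_{d/(d-1)}\le C\beta$. Splitting according to whether $|u|\le\beta^{2d}$, we obtain
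$$\int_D|u|\log(2+|u|)\le C\log\beta .$$

**Step 2: An entropy estimate.** Let $\chi\ge0$ be smooth, supported in $D$, and equal to one near $x_0$. Put $\Psi(u)=\int_0^u\operatorname{arsinh}v\,dv$. Testing $\nabla\cdot j=0$ against $\chi\operatorname{arsinh}u$ gives
$$\frac1\beta\int\frac{\chi|\nabla u|^2}{\sqrt{1+u^2}}=\int\sqrt{1+u^2}\;\nabla\cdot(\chi\nabla U)+\frac1\beta\int\Psi(u)\Delta\chi-\int u\operatorname{arsinh}(u)\,\nabla\chi\cdot\nabla U .$$
By Step 1, the right side is at most $C\log\beta$. Cauchy–Schwarz then gives $\int\chi|\nabla u|\le C\sqrt{\beta\log\beta}$. Since $j\wedge\nabla U=\beta^{-1}\nabla u\wedge\nabla U$ by (14), this proves (13).

**Step 3: Passing to the limit.** The Lipschitz constant of a streamline is at most its length, which has bounded mean. Tightness follows from Markov's inequality and the Arzelà–Ascoli theorem.

Given a limit law, pass to a subsequence along which the paths and their lengths converge jointly in law. By Skorokhod's theorem, we may assume that they converge almost surely. The limit $\gamma$ is a Lipschitz path from $A$ to $B$, and the derivatives converge weakly. For continuous $\chi\ge0$, lower semicontinuity, Fatou's lemma and (5) give
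$$\mathbb E\int_0^1\chi(\gamma)|\gamma'|\le\liminf\int\chi|j|,\qquad\mathbb E\int_0^1\chi(\gamma)|\gamma'\wedge\nabla U(\gamma)|\le\liminf\int\chi|j\wedge\nabla U|.$$

The second inequality and (13), applied to a countable cover of $\Omega\cap\{\nabla U\ne0\}$, prove part 2.

For each $\varepsilon>0$, Lemma 9 applies with $H=U^*+\varepsilon$ and a fixed path $\Gamma$. So $\int_{\{U\ge U^*+2\varepsilon\}}|j|\to0$. By the first inequality, $\gamma$ has zero length in the open set $\{U>U^*\}$. Being continuous and nonconstant, it does not meet that set. This proves part 1. ∎

## Appendix B. Related work

### B.1 Streamlines and low-temperature limits

**Transition path theory.** Lu and Nolen (2015) prove the formula for the mean duration and show that the flow of the current carries $\eta_A$ to $\eta_B$. Lemma 1 is a routine variant of their results. Cvetković, Conrad and Lie (2019) bound the discretization error of streamlines at fixed temperature, and Aggarwal et al. (2026) learn streamlines from data. The discrete counterpart of $\kappa=0$ is the no-detour process of Cameron and Vanden-Eijnden (2014). Its number of steps is bounded by the number of states, a bound that is lost in the continuum.

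**Currents on gradient lines.** That transition currents should follow gradient lines at low temperature is a familiar expectation (Tănase-Nicola and Kurchan, 2004; E and Vanden-Eijnden, 2006). The closest rigorous result that we know is due to Dang and Rivière (2021). For Morse–Smale gradient flows, they prove distributional convergence of the spectral projectors of the conjugated Witten Laplacian. Distributional convergence controls neither the total variation of a current nor its integral curves. Theorems 3 and 5 control both for the reactive current, and allow arbitrary analytic degeneracies.

**Degenerate potentials.** Avelin, Julin and Viitasaari (2022) and Wang and Zhu (2026) study Eyring–Kramers asymptotics without the Morse assumption. Larsson (2026) uses resolution of singularities to study Langevin dynamics along the zero set of an analytic potential. These works concern different quantities from ours.

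### B.2 Origins of the techniques

Bounding gradients through level sets and isoperimetry, as in Step 4 of Appendix A.3, goes back to Maz'ya (1969) and Talenti (1976). Step 3 of Appendix A.5 is the truncation argument of Bénilan et al. (1995). The reduction of a $C^k$ problem to Taylor polynomials is due to Yomdin (1987), and logarithmic covers of semialgebraic sets outside a small exceptional set appear in Yomdin (2008). The monomial normal form for Gibbs weights is the one used in singular learning theory (Watanabe, 2009). To our knowledge, Theorem 6 and the temperature-independent cover of Lemma 10 are new.
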